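\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Short Proof that Equal Requests are Asymptotically Hardest for Binary Codes of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $n$ servers stores an independent, uniformly random linear combination of $k$ data bits, where $k$ is fixed. Lember and Riet proved that almost surely these servers can answer any $(1/2-o(1))n$ user requests in parallel, with at most two servers per request, and that they can answer at most $(1/2+o(1))n$ copies of one request. Their proof rests on a theorem of Marshall Hall, Jr.\ on abelian groups.

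We prove the same statement in a few lines, without Hall's theorem or any substitute for it. We sort the requests by value and give each value its own copies of the simplex code, an idea known from other service problems. The only outside result needed is the strong law of large numbers.

We also give a short self-contained proof of the local hardness theorem of Lember and Riet. Finally, sorting shows that for every binary generator matrix with $k$ rows, the functional PIR and functional batch parameters differ by at most $2^{k^2}$, whatever the number of servers.
\end{abstract}

\section{Introduction}

A $k$-by-$n$ matrix $G$ over $\F_2$ describes a way to store $k$ data bits on $n$ servers: each server holds the linear combination of the bits specified by its column. Batch codes~\cite{ishai}, PIR codes~\cite{fvy} and their functional versions~\cite{zey} are matrices that let many users read at once without sharing a server.

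A \emph{request} is a nonzero vector $\vr\in\F_2^k$, and a \emph{recovery set} for $\vr$ is a set of columns of $G$ with sum $\vr$. Columns in different positions count as different, even if they are equal as vectors. The matrix \emph{serves} a sequence $R$ of requests if the entries of $R$ can be given pairwise disjoint recovery sets. We write $|R|$ for the length of $R$, and $N_R(\ve)$ and $N_G(\ve)$ for the number of times a vector $\ve$ occurs in $R$ and among the columns of $G$.

We use the $t$-parameters of Lember and Riet~\cite{lr}. The largest number of copies of $\vr$ served by $G$ is $t_{\vr P}(G)$, and $t_{fP}(G)=\min_{\vr\ne\zero}t_{\vr P}(G)$ is the \emph{functional PIR parameter}. The \emph{functional batch parameter} $t_{fb}(G)$ is the largest $t$ such that $G$ serves all sequences of $t$ requests. A superscript $\le w$ means that only recovery sets of size at most $w$ are allowed. By definition, for every request $\vr$,
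\begin{equation}\label{chain}
t_{fb}^{\le2}(G)\le t_{fb}(G)\le t_{fP}(G)\le t_{\vr P}(G).
\end{equation}

The main theorem of Lember and Riet~\cite[Thm.~5.1]{lr} says that for fixed $k$ and uniformly random $G$, all four quantities in~\eqref{chain} are almost surely asymptotic to $n/2$. The work lies in the lower bound. They obtain it by cutting the request sequence into arbitrary pieces of length $2^k$ and serving each piece from a doubled simplex code. That this is possible is an exact matching theorem, which they deduce from Hall's theorem~\cite{hall}. Our observation is that the matching problem need not arise. There are fewer than $2^k$ different requests, so apart from a bounded remainder the pieces can be chosen \emph{constant}, and a constant piece is served by pairing $\vx$ with $\vx+\vr$. Grouping equal requests is a known device~\cite{aktas,krs}; Remark~\ref{credit} gives the details.

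In Sect.~\ref{blocks} we prove two counting bounds, and in Sect.~\ref{uniform} we deduce the main theorem from them. These two sections contain its entire proof. In Sect.~\ref{local} we give a short proof of the other theorem of~\cite{lr}, on local hardness for matrices with enough copies of each nonzero column. In Sect.~\ref{arbitrary} we bound $t_{fP}(G)-t_{fb}(G)$ in terms of $k$ alone. Sect.~\ref{conclusion} sums up.

\section{Building blocks}\label{blocks}

A \emph{block} is a set of $2^k-1$ columns in which every nonzero vector occurs once, i.e.~a copy of the simplex code. The matrix $G$ contains
\[
\mu(G)=\min_{\ve\ne\zero}N_G(\ve)
\]
pairwise disjoint blocks. For any request $\vr$, the cosets $\{\vx,\vx+\vr\}$ partition $\F_2^k$ into $2^{k-1}$ pairs with sum $\vr$. Leaving out $\zero$, we see that
\begin{equation}\label{split}
\text{a block splits into $2^{k-1}$ recovery sets for $\vr$ of size at most $2$.}
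\end{equation}

\begin{prop}\label{lower}
Every $k$-by-$n$ matrix $G$ over $\F_2$ satisfies
\[
t_{fb}^{\le2}(G)\ge 2^{k-1}\bigl(\mu(G)-2^k\bigr).
\]
\end{prop}

\begin{proof}
Let $R$ be a request sequence with $|R|\le2^{k-1}(\mu(G)-2^k)$. By~\eqref{split}, the copies of $\vr$ in $R$ can be served from $\lceil N_R(\vr)/2^{k-1}\rceil$ blocks, with recovery sets of size at most $2$. There are enough blocks to give each $\vr$ its own, because
\[
\sum_{\vr\ne\zero}\left\lceil\frac{N_R(\vr)}{2^{k-1}}\right\rceil\le\frac{|R|}{2^{k-1}}+2^k\le\mu(G).\qedhere
\]
\end{proof}

Let $W_i(G)$ be the number of ones in row $i$ of $G$.

\begin{prop}\label{upper}
If the $i$th coordinate of $\vr$ is $1$, then $t_{\vr P}(G)\le W_i(G)$.
\end{prop}

\begin{proof}
Every recovery set for $\vr$ contains a column with a $1$ in row $i$.
\end{proof}

\begin{remark}\label{credit}
The ideas in both propositions have appeared before. What we add is that they suffice for Theorem~\ref{main}.
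\begin{enumerate}
\item The partition~\eqref{split} is the standard reason why the simplex code is a functional PIR code, see~\cite{zey}.
\item Akta\c{s} et al.~\cite[Sect.~V]{aktas} find the service rate region of the simplex code by reserving a fraction of every server for each data symbol. K{\i}l{\i}\c{c}, Ravagnani and Salizzoni~\cite[Sect.~5]{krs} split off groups of equal requests to show that, in fixed dimension, the shortest functional batch and functional PIR codes have asymptotically equal lengths. The latter is the closest earlier argument to Proposition~\ref{lower}.
\item Proposition~\ref{upper} is the usual hyperplane bound, see~\cite[Lemma~2]{kks}. The related bound by the minimum distance is mentioned in~\cite[Rem.~5.2]{lr}, where it gives a weaker conclusion. Choosing the row to suit $\vr$ gives the bound for every request.
\end{enumerate}
\end{remark}

\section{Uniform $G$: the asymptotic service rate is $1/2$}\label{uniform}

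Let $\vC_1,\vC_2,\ldots$ be independent and uniform on $\F_2^k$, and let $G_n$ be the matrix with columns $\vC_1,\ldots,\vC_n$. Put $T_n^{fb,\le2}=t_{fb}^{\le2}(G_n)$ and $T_n^{\vr P}=t_{\vr P}(G_n)$.

\begin{theorem}[{Lember and Riet~\cite[Thm.~5.1]{lr}}]\label{main}
For fixed $k\ge1$ and every $\vr\in\F_2^k\setminus\{\zero\}$, almost surely
\[
\lim_{n\to\infty}\frac{T_n^{fb,\le2}}{n}=\lim_{n\to\infty}\frac{T_n^{\vr P}}{n}=\frac12.
\]
\end{theorem}

\begin{proof}
Choose a coordinate $i$ in which $\vr$ has a $1$. Propositions~\ref{lower} and~\ref{upper}, with~\eqref{chain}, give
\[
2^{k-1}\,\frac{\mu(G_n)-2^k}{n}\le\frac{T_n^{fb,\le2}}{n}\le\frac{T_n^{\vr P}}{n}\le\frac{W_i(G_n)}{n}.
\]
By the strong law of large numbers, almost surely $N_{G_n}(\ve)/n\to2^{-k}$ for each of the finitely many vectors $\ve$. In that event $\mu(G_n)/n\to2^{-k}$ and $W_i(G_n)/n\to1/2$, so both outer terms tend to $1/2$.
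\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item The lower bound in~\cite{lr} passes through Hall's theorem, a reduction of the doubled simplex code to it, and an argument with Hoeffding's inequality and the Borel--Cantelli lemma. Here the sum of ceilings in Proposition~\ref{lower} replaces the first two steps, and the third is just the strong law.
\item Recent preprints~\cite{zab,ez} prove the Functional Batch Code Conjecture: a single block serves any $2^{k-1}$ requests, with recovery sets of size at most $2$. This also yields the lower bound, but its proof requires finding the power of $2$ in a coefficient of a Pfaffian. We use only its trivial case~\eqref{split}.
\item These exact results give a smaller additive loss than the $2^{2k-1}$ of Proposition~\ref{lower}. The difference can matter when $k$ grows with $n$, but has no effect on Theorem~\ref{main}.
\end{enumerate}
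\end{remark}

\section{Local hardness: one alternating path}\label{local}

The local hardness theorem~\cite[Thm.~3.7]{lr} is an exact statement. One of its special cases says that two blocks serve any $2^k$ requests, so here we do have to prove that fact. It is due to Yohananov and Yaakobi~\cite{yy}.

\begin{lemma}\label{twoblocks}
Two disjoint blocks serve every sequence $\vr_1,\ldots,\vr_{2^k}$ of requests, with recovery sets of size at most $2$.
\end{lemma}

\begin{proof}
Add a dummy zero column to each block, so that the blocks become two copies $A$ and $B$ of $\F_2^k$. In the complete bipartite graph between them, give the edge joining $\va\in A$ to $\vb\in B$ the label $\va+\vb$. Let $M$ be a matching with at most $2^k-2$ edges and let $\vr$ be a request. We construct a matching whose multiset of labels is that of $M$ with $\vr$ added.

Take distinct unmatched vertices $\vu,\vv\in A$ and put $\vs=\vu+\vv+\vr$. Let $\sigma$ send each vertex $\vx$ to the vertex $\vx+\vs$ of the other copy. This is an involution that preserves labels, and the \emph{$\sigma$-edges} $\{\vx,\sigma\vx\}$ form a perfect matching. In the union of that matching with $M$, the component of $\vv$ is an alternating path $P$ from $\vv$ to another vertex $\vz$ unmatched by $M$. The path begins and ends with a $\sigma$-edge, so its length is odd and $\vz\in B$. Its inner vertices are matched by $M$, so $\vu$ is not on $P$.

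Replace each edge of $M$ on $P$ by its image under $\sigma$. Since $\sigma$ permutes the vertices of $P$, the result is a matching with the same labels, in which the unmatched vertices of $P$ are $\sigma\vv$ and $\sigma\vz$. Now add the edge $\{\vu,\sigma\vv\}$, whose label is $\vu+\vv+\vs=\vr$.

Starting from the empty matching, we thus obtain a matching with labels $\vr_1,\ldots,\vr_{2^k-1}$. It misses one vertex $\va\in A$. Translate it by $\va+\vr_{2^k}$ in both copies. The labels do not change, and the missed vertex of $A$ becomes $\vr_{2^k}$, which serves the last request by itself. The edges, with dummy columns dropped, serve the others.
\end{proof}

\begin{lemma}\label{delete}
Deleting from $G$ a recovery set $C$ for $\vr$ with $|C|\le2$ lowers $t_{\vr P}(G)$ by at most $1$.
\end{lemma}

\begin{proof}
In a family of disjoint recovery sets for $\vr$, at most two members meet $C$. If just one does, discard it. If two do, say $X$ and $Y$, then $C\subseteq X\cup Y$. Replace them by the single set $(X\cup Y)\setminus C$, whose sum is $\vr+\vr-\vr=\vr$.
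\end{proof}

\begin{theorem}[{Lember and Riet~\cite[Thm.~3.7]{lr}}]\label{localthm}
Let $m\ge0$ be an integer, let $\vr$ be a request, and suppose that $\mu(G)\ge2m$. Then $G$ serves every sequence $R$ of $t_{\vr P}(G)$ requests of which at most $m2^k$ differ from $\vr$.
\end{theorem}

\begin{proof}
Put $t=t_{\vr P}(G)$ and set aside $2m$ disjoint blocks. By~\eqref{split} they split into $m2^k$ recovery sets for $\vr$ of size at most $2$. Hence $t\ge m2^k$, and by repeated use of Lemma~\ref{delete} the other columns serve $t-m2^k$ copies of $\vr$. The sequence $R$ contains at least that many copies. Its remaining $m2^k$ requests are served from the $m$ pairs of blocks by Lemma~\ref{twoblocks}.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{twoblocks} is a condensed form of Hall's exchange argument~\cite{hall}, for which see also~\cite[Sect.~4]{hkrs}. Shifting a whole alternating path by one vector is an idea of~\cite{yy}, and the final translation is used in~\cite{hkrs,lr}. Letting the shift swap the two copies removes the need for a case analysis. The exchange in Lemma~\ref{delete} comes from the proof of~\cite[Lemma~3.5]{lr}. Applying it to one set at a time avoids the extremal choice of a service, the formula for $t_{\vr P}^{\le2}$ and the comparison of reduced matrices used in~\cite{lr}.
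\end{remark}

\section{Arbitrary $G$: equal requests are hardest up to a constant}\label{arbitrary}

Lember and Riet ask whether $t_{fb}(G)=t_{fP}(G)$ always holds, and give a counterexample with $k=3$~\cite[Question~3.1, Example~3.3]{lr}. Sorting the requests shows that equality does hold up to an error independent of $n$. The proof is a rounded form of the convexity of the service rate region~\cite[Lemma~1]{kks}.

\begin{theorem}\label{gap}
For every $k$-by-$n$ matrix $G$ over $\F_2$ and every integer $w\ge1$,
\[
0\le t_{fP}^{\le w}(G)-t_{fb}^{\le w}(G)\le2^{kw}.
\]
In particular, $0\le t_{fP}(G)-t_{fb}(G)\le2^{k^2}$.
\end{theorem}

\begin{proof}
The left inequality holds by definition. Put $t=t_{fP}^{\le w}(G)$ and $c=2^{k(w-1)}$; we may assume that $t>2^{kw}$. For each request $\vr$, fix a family of $t$ disjoint recovery sets of size at most $w$ containing no zero columns. Listing the columns of such a set in order and padding with zeros gives a $w$-tuple of vectors with sum $\vr$, which we call its \emph{type}. For each $\vr$ there are at most $c$ types.

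Let $R$ be a request sequence with $|R|\le t-2^{kw}$, and put $\lambda_\vr=(N_R(\vr)+c)/t$. Then $\sum_{\vr\ne\zero}\lambda_\vr\le(|R|+2^kc)/t\le1$. Whenever the family for $\vr$ has $x$ sets of some type, keep $\lfloor\lambda_\vr x\rfloor$ of them. At least $\lambda_\vr t-c=N_R(\vr)$ sets are kept for $\vr$, and they use each vector $\ve$ at most $\lambda_\vr N_G(\ve)$ times. All the kept sets together therefore use $\ve$ at most $N_G(\ve)$ times. Assigning a different column equal to $\ve$ to each use makes the sets disjoint, so $G$ serves $R$.

For the last statement take $w=k$. The columns of a minimal recovery set are linearly independent, so there are at most $k$ of them.
\end{proof}

\section{Conclusion}\label{conclusion}

For a uniformly random binary matrix with a fixed number of rows, the asymptotic service rate $1/2$ is squeezed between two counts: the number of disjoint simplex codes among the columns, and the number of ones in a row. The law of large numbers determines both, and no matching theorem is involved. A matching argument enters only in the exact local statement, where one alternating path per request suffices.

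For fixed $k$, the asymptotic agreement of $t_{fb}$ and $t_{fP}$ does not depend on randomness, since by Theorem~\ref{gap} their difference stays bounded along every sequence of binary columns. We have not tried to find the best bound on this difference as a function of $k$.

\end{document}
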